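# One Segment Suffices: A Short Proof of the Master Theorem of Broximal Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the one-step geometry theorem of Richtárik, Gruntkowska and Li (2026) for Broximal Gradient Descent (BroxGD). The theorem says that, for an admissible radius $t_k$, the step has length $t_k$ and the squared distance to a solution $x_\star$ drops by at least $t_k^2$. We read all of its conclusions from a single inequality:

$$\|(1-s)x_{k+1}+sx_\star-x_k\|\ge t_k,\qquad 0<s\le 1.$$

The proof treats both admissibility conditions together, includes the largest admissible radius, and allows a nonconvex objective. It needs no multipliers, no projections, and no analysis of equality cases.

## 1 Introduction

First-order methods for the constrained problem

$$\min_{x\in\mathcal X}f(x),\tag{1}$$

with $\mathcal X\subseteq\mathbb R^d$ and $f:\mathbb R^d\to\mathbb R$, are often analyzed by tracking the distance to a minimizer. For projected gradient descent, this distance is controlled by standard properties of the projection. A method that only minimizes linear functions needs another argument. We give an elementary one for BroxGD.

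### 1.1 Broximal gradient descent and its master theorem

Let $\mathbb B(x,t)$ denote the closed Euclidean ball with center $x$ and radius $t$. Given $x_k\in\mathcal X$ and $t_k>0$, BroxGD selects

$$\boxed{x_{k+1}\in\operatorname*{argmin}_{z\in\mathcal X\cap\mathbb B(x_k,t_k)}\langle\nabla f(x_k),z\rangle.}\tag{2}$$

The central result of Richtárik et al. (2026) is their Theorem 3.1, which they also call the master theorem. Under either of two conditions on the radius, named Type I and Type II, it describes the length of the step (2) and its progress toward a solution. Their guarantees for Polyak radii, their sharp strongly convex contraction, their residual bounds and their stochastic results all rest on it. This is the theorem we reprove.

### 1.2 Related work

The subproblem (2) goes back to Ferris and Zavriev (1996). Garber and Hazan (2016) work with a relaxed version on polytopes. Gruntkowska et al. (2025) minimize the objective itself over a ball, and obtain a decrease of $t_k^2$ in squared distance for convex objectives.

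### 1.3 Closely related work

Write $g=\nabla f(x_k)$. We know of three earlier approaches to the theorem or to parts of it.

**(i) Multipliers.** Richtárik et al. (2026, Appendix C.6) use the KKT conditions of (2), which rely on the normal-cone sum rule. They then distinguish whether the multiplier $\lambda$ of the ball constraint vanishes. If it does, they use the equality case of Cauchy–Schwarz. The argument is carried out once for each admissibility type. Richtárik and Mahran (2026, Theorem 2) use the same case distinction to identify the step with a projection, for convex $f$ and radii up to the Polyak radius.

**(ii) Strict separation.** A lemma in Richtárik et al. (2026, Appendix C.7) avoids multipliers when $\langle g,x_{k+1}-x_\star\rangle>0$. Its proof makes three perturbations toward $x_\star$. The first puts $x_{k+1}$ on the sphere, the second shows that it is a nearest point of an auxiliary convex set, and the third yields the projection inequality. The lemma does not cover the whole theorem, since admissibility allows $\langle g,x_{k+1}-x_\star\rangle=0$.

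**(iii) Sublevel sets.** Qian and Richtárik (2026) recover the full theorem from two results on composite problems. Their Theorem 3.1 treats strict separation. Their Theorem 3.3 shows that the radii giving strict separation form an interval $(0,b)$, and handles the endpoint $b$ by projecting onto a sublevel set of the model. Our comparison with this route rests on the statements and outline in their Section 3; we have not examined their detailed proofs.

Our argument is closest to (ii), from which we take the segment joining $x_{k+1}$ to $x_\star$. The Cauchy–Schwarz estimate comes from (i), although we apply it at a different point. Dividing by the segment parameter and sending it to zero is the textbook device behind the projection inequality (Bauschke and Combettes, 2017).

## 2 Summary of contributions

Our contribution is the proof; the theorem is due to Richtárik et al. (2026). Table 1 compares the arguments.

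▷ **One argument for all admissible radii.** Admissibility gives only a weak inequality at $x_{k+1}$, but it gives a strict one at every feasible point of the *open* ball. We use the latter, so no equality case arises.

▷ **One inequality for all three conclusions.** The segment from $x_{k+1}$ to $x_\star$ cannot enter the open ball. The three claims follow from its two endpoints and its initial direction.

**Table 1.** Arguments for the one-step geometry theorem. The works in the second and fourth rows also prove further facts, such as projection formulas for the step, which we do not reprove.

| Argument | Whole theorem? | Main tools | Separate cases |
|---|---|---|---|
| Richtárik et al., App. C.6 | Yes | KKT conditions; equality in Cauchy–Schwarz | $\lambda>0$ and $\lambda=0$, for each type |
| Richtárik and Mahran, Thm. 2 | No | KKT conditions; equality in Cauchy–Schwarz | $\lambda>0$ and $\lambda=0$ |
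| Richtárik et al., App. C.7 | No | Auxiliary nearest-point problem; three perturbations | Equality case excluded |
| Qian and Richtárik, Thms. 3.1, 3.3 | Yes | Interval of radii; sublevel-set projection | $t_k<b$ and $t_k=b$ |
| **This paper** | **Yes** | **Cauchy–Schwarz; one segment** | **None** |

## 3 Theory

We keep the standing assumption of Richtárik et al. (2026).

**Assumption 3.1.** The feasible set $\mathcal X\subseteq\mathbb R^d$ is closed and convex, and problem (1) has a nonempty solution set $\mathcal X_\star$.

For $x_k\in\mathcal X$, the feasible set of (2) is nonempty and compact, so the step exists.

### 3.1 The geometry of one segment

**Theorem 3.1** (One-step geometry; Richtárik et al., 2026). *Under Assumption 3.1, let $f$ be differentiable, $x_k\in\mathcal X$ and $x_\star\in\mathcal X_\star$. Assume one of the following conditions, with a nonzero denominator:*

$$\text{Type I:}\qquad 0<t_k\le\frac{\langle\nabla f(x_k),x_k-x_\star\rangle}{\|\nabla f(x_k)\|},\tag{3}$$

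$$\text{Type II:}\qquad 0<t_k\le\frac{\langle\nabla f(x_k)-\nabla f(x_\star),x_k-x_\star\rangle}{\|\nabla f(x_k)-\nabla f(x_\star)\|}.\tag{4}$$

*Then every solution $x_{k+1}$ of (2) satisfies*

- *(i) $t_k\le\|x_k-x_\star\|$;*
- *(ii) $\|x_{k+1}-x_k\|=t_k$;*
- *(iii) $\|x_{k+1}-x_\star\|^2\le\|x_k-x_\star\|^2-t_k^2$.*

The idea is to compare values of the linear objective in (2). A feasible point of the open ball is strictly worse than $x_\star$ and no better than $x_{k+1}$. It therefore cannot lie between them.

*Proof.* Write $x=x_k$, $y=x_{k+1}$, $t=t_k$ and $g=\nabla f(x_k)$. Put $v=g$ under (3) and $v=g-\nabla f(x_\star)$ under (4). The hypothesis then reads $v\ne0$ and $\langle v,x-x_\star\rangle\ge t\|v\|$.

**Step 1: Feasible points of the open ball are worse than $x_\star$.** Let $z\in\mathcal X$ with $\|z-x\|<t$. The directional derivative $\langle\nabla f(x_\star),z-x_\star\rangle$ is nonnegative, because $x_\star$ minimizes $f$ on the segment $[x_\star,z]\subseteq\mathcal X$. Together with Cauchy–Schwarz, this gives

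$$\langle g,z-x_\star\rangle\ge\langle v,z-x_\star\rangle=\langle v,x-x_\star\rangle+\langle v,z-x\rangle\ge\|v\|\,(t-\|z-x\|)>0.\tag{5}$$

**Step 2: The segment avoids the open ball.** Let $0<s\le1$ and $z=(1-s)y+sx_\star\in\mathcal X$. If $\|z-x\|<t$, then

$$0=(1-s)\underbrace{\langle g,z-y\rangle}_{\ge0\text{ by }(2)}+s\underbrace{\langle g,z-x_\star\rangle}_{>0\text{ by }(5)}>0,$$

a contradiction. Hence $\|z-x\|\ge t$. Expanding the square (Stewart's identity), we get

$$t^2\le\|z-x\|^2=(1-s)\|y-x\|^2+s\|x-x_\star\|^2-s(1-s)\|y-x_\star\|^2.\tag{6}$$

**Step 3: Read off the claims.** Taking $s=1$ in (6) gives (i). Letting $s\downarrow0$ gives $t\le\|y-x\|$, and (ii) follows because $y\in\mathbb B(x,t)$. Substituting (ii) into (6), rearranging and dividing by $s$ gives

$$(1-s)\|y-x_\star\|^2\le\|x-x_\star\|^2-t^2.$$

Letting $s\downarrow0$ proves (iii). ∎

**Remark** (The equality case). The case that earlier proofs treat separately occurs even without constraints. Take $\mathcal X=\mathbb R^d$ and the largest radius allowed by (3). Then $y=x-tg/\|g\|$, so $\langle g,y-x_\star\rangle=0$ and (iii) is an equality. One cannot absorb this case by weakening strict separation to $\langle g,y-x_\star\rangle\ge0$, since that hypothesis alone does not imply (iii) (Qian and Richtárik, 2026, Remark 3.5). Inequality (5) remains strict in this case, because its strictness comes from $\|z-x\|<t$.

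The proof of the main theorem is now complete. The next two subsections record what else the same argument gives.

### 3.2 Convex models and arbitrary reference points

Steps 2 and 3 use admissibility and the optimality of $x_\star$ only through (5). They also work when the linear objective is replaced by a convex one.

**Proposition 3.2** (Separation from the open ball). *Let $m:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ be convex, let $m(x)<\infty$ and $t>0$, and let $y$ minimize $m$ over $\mathbb B(x,t)$. Suppose that $u\in\mathbb R^d$ satisfies*

$$m(u)<m(z)\qquad\text{whenever }\|z-x\|<t.\tag{7}$$

*Then $t\le\|x-u\|$, $\|y-x\|=t$, and $\|y-u\|^2\le\|x-u\|^2-t^2$.*

The proof is in Appendix A.1. For closed $m$, these conclusions also follow from Qian and Richtárik (2026, Theorems 3.1 and 3.3, Remark 3.4). In their notation, (7) is the condition $t\le b$.

Condition (7) holds whenever $m(u)<m(y)$. Now take $m=\langle g,\cdot\rangle+\iota_{\mathcal X}$, where $\iota_{\mathcal X}$ is zero on $\mathcal X$ and $+\infty$ elsewhere. We obtain the strict separation lemma described in Section 1.3(ii), which therefore needs no proof of its own.

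### 3.3 Rates with a prescribed horizon

As an illustration, we recover Theorem 3.2 of Richtárik et al. (2026). Write $\Delta_k=f(x_k)-f(x_\star)$.

**Corollary 3.3** (Fixed-horizon rates). *Under Assumption 3.1, let $f$ be convex and differentiable. Fix $x_0\in\mathcal X$, $x_\star\in\mathcal X_\star$, an integer $K\ge1$, and $R>0$ with $R\ge\|x_0-x_\star\|$. The iterates (2) satisfy the following.*

- *(i) **Bounded gradients.** Suppose $\|\nabla f\|\le G$ on $\mathcal X$. Use $t_k=GR/(\sqrt K\|\nabla f(x_k)\|)$, and freeze the sequence if a gradient vanishes. Then $\min_{0\le k\le K}\Delta_k\le GR/\sqrt K$.*
- *(ii) **Smooth objectives.** Suppose $\nabla f$ is $L$-Lipschitz on an open convex neighborhood of $\mathcal X$. Use $t_k=R/\sqrt K$. Then $\min_{0\le k\le K}\Delta_k\le LR^2/(2K)$.*

The proof, in Appendix A.2, is their telescoping argument with Proposition 3.2 supplying the geometry.

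## 4 Conclusions

The master theorem of BroxGD follows from the fact that the segment from the new iterate to the solution stays outside the open ball. Admissibility enters through one application of Cauchy–Schwarz, and optimality of the step is tested only along that segment. The same argument gives the strict separation lemma and the corresponding statement for convex models.

## Appendix A Proofs of the further results

### A.1 Proof of Proposition 3.2

Both $m(y)$ and $m(u)$ are at most $m(x)$, hence finite. Let $0<s\le1$ and $z=(1-s)y+su$. By convexity, $m(z)$ is finite too. If $\|z-x\|<t$, then $m(y)\le m(z)$ by optimality of $y$, and so

$$m(z)\le(1-s)m(y)+s\,m(u)\overset{(7)}{<}m(z),$$

a contradiction. Thus (6) holds with $u$ in place of $x_\star$, and Step 3 of the proof of Theorem 3.1 applies unchanged. ∎

### A.2 Proof of Corollary 3.3

Let $\varepsilon$ be the claimed bound, and suppose that $\Delta_k>\varepsilon$ for all $0\le k\le K$. By convexity, $g_k=\nabla f(x_k)$ satisfies $\langle g_k,x_k-x_\star\rangle\ge\Delta_k>0$. In particular, $g_k\ne0$.

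Fix $k<K$. In case (i), Cauchy–Schwarz gives

$$\langle g_k,x_{k+1}-x_\star\rangle\ge\Delta_k-t_k\|g_k\|=\Delta_k-\varepsilon>0.$$

In case (ii), integrating the gradient along the step gives $\langle g_k,x_{k+1}-x_k\rangle\ge\Delta_{k+1}-\Delta_k-Lt_k^2/2$. Hence

$$\langle g_k,x_{k+1}-x_\star\rangle\ge\Delta_{k+1}-\frac L2t_k^2=\Delta_{k+1}-\varepsilon>0.$$

In both cases, Proposition 3.2 applies with $m=\langle g_k,\cdot\rangle+\iota_{\mathcal X}$ and $u=x_\star$, and we have $t_k\ge R/\sqrt K$. Summing over $k$ gives

$$\|x_K-x_\star\|^2\le\|x_0-x_\star\|^2-\sum_{k=0}^{K-1}t_k^2\le0.$$

Thus $x_K=x_\star$, which contradicts $\Delta_K>\varepsilon\ge0$. ∎
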